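\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\providecommand{\diff}{\mathrm{d}}
\providecommand{\eps}{\varepsilon}
\providecommand{\reals}{\mathbb{R}}
\providecommand{\expec}{\mathbb{E}}
\providecommand{\prob}{\mathbb{P}}
\providecommand{\tr}{\operatorname{tr}}
\providecommand{\dist}{\operatorname{dist}}
\providecommand{\FC}{\mathcal{F}}
\providecommand{\AC}{\mathcal{A}}
\providecommand{\RC}{\mathcal{R}}
\providecommand{\Rall}{R_{\mathrm{all}}}
\providecommand{\Ravg}{R_{\mathrm{avg}}}

\title{Regularised Optimal Transport: \\ the porous medium exponent and near-minimax smoothing on arbitrary point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

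\maketitle

\begin{abstract}
\citet{MZ} suggested that graphs built from quadratically regularised optimal transport perform well because the dual potential acts as an adaptive bandwidth. We prove a finite-sample form of this suggestion which needs no manifold and no sampling model. Consider signals of smoothness $\beta\in(0,1]$ and integrability $p\in(2,\infty]$ in Gaussian noise. On every finite metric point cloud, the self-transport plan with power regularisation of order $m=1+(1-2/p)/\beta$, tuned to the signal-to-noise ratio, is a minimax smoother up to a factor of order $\delta^{2\beta}$, where $\delta$ is the doubling dimension. Lipschitz signals give $m=2$. For $N$ points of a Hilbert space and responses with at least $3\log N+4$ coordinates, the plan is within a dimension-free constant of the best averaging graph, and the loss against all estimators is at most of order $\delta^\beta$, which is sharp. Every other exponent, including the entropic one, loses a power of $N$ on some point clouds of the line. We also obtain pointwise optimality bounds for the quadratic plan in Hilbert spaces, near-optimality of the Laplacian eigenvectors, and universal consistency in separable metric spaces with a fixed regularisation parameter.
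\end{abstract}

\section{Introduction and main results}

\subsection{Discrete optimal transport with power regularisation.}

Let $x_1,\ldots,x_N$ be points of a metric space, with pairwise distances $d_{ij}$. Repetitions are allowed. Fix $m>1$ and $\tau>0$, and put $s=1/(m-1)$. We study the unique solution $W$ of
\begin{equation}
\label{eq: Primal}
\min_{W}\ \sum_{i,j}\frac12 d_{ij}^2\,W_{ij}+\frac{\tau^{m-1}}{m}\sum_{i,j}W_{ij}^m,
\end{equation}
where the minimum is over nonnegative matrices whose rows and columns sum to one. By uniqueness, $W$ is symmetric. The set of Lagrange multipliers is convex and invariant under the exchange of rows and columns, so there is a potential $u\in\reals^N$ such that
\begin{equation}
\label{eq: Plan}
W_{ij}=\frac1\tau\,[A_{ij}]_+^{s},\qquad A_{ij}:=u_i+u_j-\frac12 d_{ij}^2 .
\end{equation}
Conversely, a bistochastic matrix of this form solves \eqref{eq: Primal}. For constant $u$, formula \eqref{eq: Plan} is the Barenblatt profile of the porous medium equation of index $m$.

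The case $m=2$ is the quadratically regularised (QOT) problem of \citet{MZ}. In their notation, $W=N\pi^\star$ and $\tau=\eps/N$. In a Hilbert space, $W$ is then the Frobenius projection of $(\langle x_i,x_j\rangle/\tau)_{i,j}$ onto the bistochastic matrices.

\subsection{Smoothers based on the optimal plan.}

Given noisy values $Y_i$ of a signal at the points $x_i$, the graph with weights $W$ returns the estimate $WY$. \citet{Mat} proposed the QOT graph as a replacement for nearest neighbour graphs and reported very good results. To explain them, \citet[Remark~4]{MZ} pointed to the resemblance of \eqref{eq: Plan} to the Epanechnikov kernel and speculated that the potential adapts to the data better than a uniform bandwidth.

Much has since been learnt about the limiting behaviour of such plans. Graph Laplacians on manifolds and robustness to noise are treated by \citet{Zhang} and, in the entropic case, by \citet{CL}. For marginals with densities, the small-regularisation asymptotics of the cost are due to \citet{GGM} and \citet{CGN}, and the support is described by \citet{GGK} and \citet{GN}. These results do not compare the plan with the other graphs that could be built on the same data. We ask whether the plan is close to the best graph for the point cloud at hand, and whether the exponent $2$ matters for this.

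\subsection{Main contributions and outline}

Our main result, Theorem~\ref{thm: Main}, attaches an exponent to each class of signals of smoothness $\beta\in(0,1]$ and integrability $p\in(2,\infty]$, namely
\begin{equation}
\label{eq: Dictionary}
m=1+\frac{1-2/p}{\beta}.
\end{equation}
Thus $m=2$ corresponds to Lipschitz signals, $1<m<2$ to first-order Sobolev signals with $p=2/(2-m)$, and $m>2$ to H\"older signals with $\beta=1/(m-1)$. For Gaussian noise and an explicit $\tau$ depending on the signal-to-noise ratio, the plan is minimax on \emph{every} metric point cloud, up to a factor $C\delta^{2\beta}$ in the doubling dimension $\delta$. For points of a Hilbert space and responses with at least $3\log N+4$ coordinates, the factor becomes $C\delta^\beta$. In that setting, no nonnegative averaging weights chosen from the point cloud improve on the plan by more than a constant depending on $(\beta,p)$ alone.

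Section~\ref{sec: Potentials} bounds the exact potentials. Section~\ref{sec: Minimax} proves Theorem~\ref{thm: Main} and a corresponding statement for the eigenvectors of the Laplacian $I-W$. Section~\ref{sec: Pointwise} treats the quadratic plan with cost $\frac12\lVert x-y\rVert^{2\beta}$ in a Hilbert space. It is minimax for H\"older signals at every single point, up to a factor which is dimension-free for $\beta<1$ and linear in the affine dimension for $\beta=1$. Section~\ref{sec: Random} proves consistency, with $\tau$ fixed, for all square-integrable responses on separable metric spaces. The examples of Section~\ref{sec: Examples} show that the factor $\delta^\beta$ is sharp and that \eqref{eq: Dictionary} is the only possible exponent.

The closest statistical results concern other estimators. Optimal weights at one point go back to \citet{SY}; see also \citet{Donoho} and \citet{AL}. Locally chosen bandwidths adapt to the design or to the local dimension \citep{Gaiffas,Kpotufe}, and \citet{SZ} prove local optimality of Lipschitz least squares on an interval for doubling design measures. On a general design, the minimax risk over a convex class is described by its local packing entropy \citep{Neykov}. For $p=\infty$, a linear estimator with signed weights, obtained by semidefinite programming, is optimal up to a logarithmic factor \citep{JN}. Laplacian eigenmaps are rate-optimal for regular sampling densities \citep{GBT}. Here the risk is determined on every design by an explicit function of the distances, up to a power of the dimension, and it is attained by symmetric nonnegative weights.

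\subsection{Statistical setting and notation}

We observe $Y_i=f_i+\xi_i\in\reals^q$, where the $\xi_i$ are independent with law $\mathcal N(0,\sigma^2I_q/q)$, so that $\expec|\xi_i|^2=\sigma^2$. Write $\lVert f\rVert_N^2=N^{-1}\sum_i|f_i|^2$. For $\beta\in(0,1]$, $p\in(2,\infty]$ and $L>0$, let $\FC$ be the set of $f\in(\reals^q)^N$ for which there are numbers $g_i\ge0$ with
\begin{equation}
\label{eq: Class}
|f_i-f_j|\le d_{ij}^{\beta}\,\frac{g_i+g_j}{2}\quad\text{for all }i,j,\qquad \Big(\frac1N\sum_i g_i^p\Big)^{1/p}\le L .
\end{equation}
For $p=\infty$, the last condition reads $\max_i g_i\le L$, and $\FC$ is the H\"older class. For $\beta=1$, this is the Sobolev class of \citet{Hajlasz}.

The risk of an estimator is $R(\hat f)=\sup_{f\in\FC}\expec\lVert\hat f-f\rVert_N^2$. We use two benchmarks,
\[
\Rall:=\inf_{\hat f}R(\hat f),\qquad \Ravg:=\inf_P R(PY).
\]
The first infimum is over all measurable estimators. The second is over all nonnegative matrices with unit row sums, which may depend on everything except $Y$. It includes nearest neighbour and nonnegative kernel weights with arbitrary point-dependent bandwidths.

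Let $\delta$ be the smallest number in $[1,\infty)$ such that every closed ball of the point cloud is covered by at most $2^\delta$ such balls of half the radius. It is at most $\max(1,\log_2N)$, and at most a constant times $D$ for points of $\reals^D$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(\beta,p)$, or only on $s$ when no class is involved. The Frobenius norm is $\lVert\cdot\rVert_2$ and logarithms are natural.

\section{Optimal potentials on an arbitrary point cloud}
\label{sec: Potentials}

Let $n_i(t)=\#\{j: d_{ij}\le t\}$ and define
\begin{equation}
\label{eq: Scale}
h_i:=\min\{t>0:\ t^{2s}\,n_i(t)\ge\tau\},\qquad H(\tau):=\frac1N\sum_i h_i^{2s},\qquad k(\tau):=\frac{NH(\tau)}{\tau}.
\end{equation}
If $s=1$ and $n_i(t)$ is of order $Nt^d$ at the relevant radii, then $h_i^2$ is of order $(\eps/N^2)^{2/(d+2)}$. This is the constant ansatz for the potential in \citet{MZ}. Similar radii appear in \citet{Gaiffas} and \citet{SZ}, and in facility location \citep{MP,BCIS}.

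\begin{lem}
\label{lem: Scale}
For all $i,j$, it holds that $|h_i-h_j|\le d_{ij}$ and
\begin{equation}
\label{eq: Count}
\#\{j:d_{ij}<h_i\}\le \tau h_i^{-2s}\le n_i(h_i).
\end{equation}
The function $H$ is continuous and nondecreasing. The function $k$ is nonincreasing. It equals the number $N_0$ of distinct points for small $\tau$, and it equals $1$ for large $\tau$.
\end{lem}

\begin{proof}
Since $n_i(h_j+d_{ij})\ge n_j(h_j)$, we have $h_i\le h_j+d_{ij}$. Taking $t\uparrow h_i$ and $t=h_i$ in \eqref{eq: Scale} gives \eqref{eq: Count}. The remaining claims follow from $h_i^{2s}=\min_{1\le l\le N}\max\{d_{i,(l)}^{2s},\tau/l\}$, where $d_{i,(l)}$ is the $l$-th smallest of $d_{i1},\ldots,d_{iN}$.
\end{proof}

\begin{lem}
\label{lem: Potential}
On every metric point cloud and for every $s>0$,
\begin{equation}
\label{eq: Moments}
\frac1N\sum_i[u_i]_+^s\le 2\cdot 8^s H,\qquad \frac1N\sum_{i,j}W_{ij}d_{ij}^{2s}\le CH,\qquad \lVert W\rVert_2^2\le Ck(\tau).
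\end{equation}
\end{lem}

\begin{proof}
We use the greedy selection of \citet{MP}. Go through the indices in nondecreasing order of $h_i$. Declare $i$ a centre unless an earlier centre lies within distance $2h_i$. Every $i$ then has a centre $a(i)$ with $d_{i,a(i)}\le2h_i$ and $h_{a(i)}\le h_i$. The balls $\{j:d_{aj}\le h_a\}$ around the centres are disjoint.

Every $j$ in the ball of a centre $a$ satisfies $h_j\ge h_a/2$. Otherwise $a(j)$ would precede $a$ and lie within distance $h_a+2h_j<2h_a$ of it. By \eqref{eq: Count}, each ball thus contributes at least $4^{-s}\tau$ to $\sum_jh_j^{2s}$. Hence there are at most $4^sNH/\tau$ centres.

Fix a centre $a$ and let $S=\{i:a(i)=a,\ u_i\ge8h_i^2\}$. For $i,j\in S$,
\[
\tfrac12d_{ij}^2\le d_{ia}^2+d_{ja}^2\le4h_i^2+4h_j^2\le\tfrac12(u_i+u_j),
\]
so that $A_{ij}\ge u_j/2$. If $S$ is not empty, the constraint on any one row $i\in S$ gives $\sum_{j\in S}u_j^s\le2^s\tau$. Summing over the centres, these indices contribute at most $8^sNH$ to $\sum_i[u_i]_+^s$. The other indices have $u_i<8h_i^2$ and contribute at most the same amount. This proves the first bound.

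Where $W_{ij}>0$, both $d_{ij}^2/2$ and $A_{ij}=(\tau W_{ij})^{1/s}$ are at most $u_i+u_j$. Since $W$ is bistochastic,
\[
\sum_{i,j}W_{ij}[u_i+u_j]_+^s\le2^{s+1}\sum_i[u_i]_+^s ,
\]
and the other two bounds follow.
\end{proof}

\section{Minimax smoothing based on regularised OT}
\label{sec: Minimax}

In this section $m$ is given by \eqref{eq: Dictionary}, that is, $\beta/s=1-2/p$. We take for $\tau$ the solution of
\begin{equation}
\label{eq: Tuning}
\tau=\frac{\sigma^2}{L^2}\,H(\tau)^{2/p}.
\end{equation}
It exists and is unique because, by Lemma~\ref{lem: Scale}, the function $\tau/H^{2/p}=\tau^{1-2/p}(N/k(\tau))^{2/p}$ increases strictly and continuously from $0$ to $\infty$. For $p=\infty$, simply $\tau=\sigma^2/L^2$. Set
\[
b_i:=\frac{\sigma h_i^s}{\sqrt\tau},\qquad \RC:=\frac1N\sum_ib_i^2=\frac{\sigma^2k(\tau)}{N}=L^2H^{\beta/s}.
\]

\subsection{Signals at the local scale}

The lower bounds use signals which oscillate with amplitude $b_i$ at scale $h_i$, at all points simultaneously. To build them, we measure distances in units of the local scale:
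\[
\omega_{ij}:=\frac{d_{ij}}{\min(h_i,h_j)},\qquad \rho_{ij}:=\log(1+\omega_{ij}),\qquad U_i:=\{j:\rho_{ij}\le\tfrac12\}.
\]
Let $\AC$ be a maximal set of indices with $\rho_{aa'}>1/8$ for $a\ne a'$, and put $\kappa=48\delta$.

\begin{lem}
\label{lem: Ratio}
The function $\rho$ is a pseudometric and $|\log(h_i/h_j)|\le\rho_{ij}$. For every $i$,
\begin{equation}
\label{eq: Local}
\#U_i\le\frac{\sigma^2}{b_i^2},\qquad \sum_{j\in U_i}b_j^2\le e^s\sigma^2,\qquad \sum_{a\in\AC:\ \rho_{ia}>1/4}e^{-\kappa\rho_{ia}}\le e^{-\kappa/8}.
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{lem: Scale}, $h_j\le h_i(1+d_{ij}/h_i)$. This gives the bound on $h_i/h_j$, as well as
\[
1+\frac{d_{il}}{h_i}\le\Big(1+\frac{d_{ij}}{h_i}\Big)\Big(1+\frac{d_{jl}}{h_j}\Big).
\]
Labelling the endpoints so that $h_i\le h_l$ yields the triangle inequality. If $j\in U_i$, then $d_{ij}\le(\sqrt e-1)h_i<h_i$ and $b_j^2\le e^sb_i^2$. The first two bounds in \eqref{eq: Local} thus follow from \eqref{eq: Count}.

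The points $a\in\AC$ with $\rho_{ia}\le t$ lie within distance $e^th_i$ of $x_i$, and their mutual distances exceed $e^{-t}h_i/8$. Halving the radius at most $5+3t$ times separates them. For $t\ge1/4$, their number is therefore at most $2^{\delta(5+3t)}\le e^{16\delta t}$. The last sum in \eqref{eq: Local} is then at most
\[
\int_{1/4}^\infty\kappa e^{-\kappa t}e^{16\delta t}\,\diff t=\tfrac32e^{-8\delta}\le e^{-6\delta}.\qedhere
\]
\end{proof}

For $\Lambda\ge1$, put
\[
\theta_\Lambda:=\frac{e^{-s/2}}{8(2+s)}\,\Lambda^{-\beta}.
\]

\begin{lem}
\label{lem: Multiplier}
The numbers $g_i=b_ih_i^{-\beta}$ satisfy the second condition of \eqref{eq: Class}. Let $\Phi_1,\ldots,\Phi_N$ be Euclidean vectors with $|\Phi_i|\le1$ and $|\Phi_i-\Phi_j|\le\Lambda\omega_{ij}$. Then $F_i=\theta_\Lambda b_i\Phi_i$ satisfies
\[
|F_i-F_j|\le d_{ij}^\beta\,\frac{g_i+g_j}{4}.
\]
\end{lem}

\begin{proof}
If $p<\infty$, then $(s-\beta)p=2s$, so the norm of $g$ in \eqref{eq: Class} is $\sigma H^{1/p}/\sqrt\tau=L$. If $p=\infty$, then $g_i=L$ for all $i$.

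Assume $h_j\le h_i$ and put $t=2\Lambda d_{ij}/h_i$. We always have $|b_i\Phi_i-b_j\Phi_j|\le2b_i$. If $t\le1$, then $h_j\ge h_i/2$, so that $\Lambda\omega_{ij}\le t$. Also $b_i-b_j\le sb_i\log(h_i/h_j)\le sb_i\omega_{ij}$. For every $t$, it follows that
\[
|b_i\Phi_i-b_j\Phi_j|\le(2+s)b_i\min(1,t)\le(2+s)b_it^\beta\le2(2+s)\Lambda^\beta d_{ij}^\beta g_i.\qedhere
\]
\end{proof}

The first construction works in any metric space. It applies the exponentially shifted partitions of \citet{MPX} to $\rho$. Random partitions at a variable scale are also central in \citet{LN}.

\begin{lem}
\label{lem: Bumps}
Let $\theta=\theta_{4\kappa}$. There are functions $\psi_a\ge0$, $a\in\AC$, on $\{1,\ldots,N\}$ with disjoint supports such that $\sum_a\psi_av_a\in\FC$ for all unit vectors $v_a\in\reals^q$, and
\[
\max_a\sum_i\psi_a(i)^2\le\theta^2e^s\sigma^2\le\sigma^2,\qquad \sum_{a,i}\psi_a(i)^2\ge\frac{\theta^2}{9}N\RC .
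\]
\end{lem}

\begin{proof}
Let $E_a$ be independent standard exponential variables. Put $\zeta_a(i)=-\log E_a-\kappa\rho_{ia}$ and
\[
\chi_a(i):=\min\Big\{\log2,\ \big[\zeta_a(i)-\max_{a'\ne a}\zeta_{a'}(i)\big]_+,\ \kappa\big[\tfrac12-\rho_{ia}\big]_+\Big\},\qquad \psi_a(i):=\theta b_i\chi_a(i).
\]
The $\chi_a$ have disjoint supports and are $2\kappa$-Lipschitz for $\rho$. Since $\rho\le\omega$, Lemma~\ref{lem: Multiplier} applies to $\Phi=\sum_a\chi_av_a$ with $\Lambda=4\kappa$. The support of $\chi_a$ lies in $U_a$, so \eqref{eq: Local} gives the upper bound.

Fix $i$. The variables $T_a=e^{-\zeta_a(i)}$ are independent exponentials with rates $\lambda_a=e^{-\kappa\rho_{ia}}$. With $Z=\sum_a\lambda_a$,
\[
\prob(T_{a'}\ge2T_a\text{ for all }a'\ne a)=\frac{\lambda_a}{\lambda_a+2(Z-\lambda_a)}\ge\frac{\lambda_a}{2Z}.
\]
On this event, $\chi_a(i)=\log2$ provided that $\rho_{ia}\le1/4$. By maximality of $\AC$, some $\lambda_a$ is at least $e^{-\kappa/8}$. By \eqref{eq: Local}, the indices with $\rho_{ia}\le1/4$ thus carry at least half of $Z$. Therefore $\expec\sum_a\chi_a(i)^2\ge(\log2)^2/4>1/9$. Summing over $i$ with weights $\theta^2b_i^2$ shows that some realisation satisfies the lower bound.
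\end{proof}

The next lemma is the usual testing argument of Assouad.

\begin{lem}
\label{lem: Signs}
Let $\psi_a\ge0$ have disjoint supports and satisfy $\sum_i\psi_a(i)^2\le\sigma^2$. Let $f=\sum_a\psi_av_a$, where the $v_a$ are independent and uniform on $\{\pm q^{-1/2}\}^q$. Then, for every estimator and every $i$,
\[
\expec|\hat f_i-f_i|^2\ge\frac17\sum_a\psi_a(i)^2 .
\]
\end{lem}

\begin{proof}
Suppose $\psi_a(i)>0$. Given all the other signs, the sign of one coordinate of $v_a$ selects between the means $\pm\psi_a/\sqrt q$, in noise of variance $\sigma^2/q$. Any test errs with probability at least $\prob(\mathcal N(0,1)>1)>1/7$. Use as a test the sign of the corresponding coordinate of $\hat f_i$. An error costs at least $\psi_a(i)^2/q$. Summing over the coordinates proves the claim.
\end{proof}

In a Hilbert space, a kernel built from the local scales does better.

\begin{lem}
\label{lem: Kernel}
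Assume that the points lie in a Hilbert space and let $\ell\ge1$. There are unit vectors $\Phi_i\in\reals^N$ with nonnegative inner products such that
\[
|\Phi_i-\Phi_j|\le\sqrt{2\ell}\,\omega_{ij}\quad\text{for all }i,j,\qquad \langle\Phi_i,\Phi_j\rangle\le e^{-\ell\rho_{ij}/5}\quad\text{for }j\notin U_i .
\]
\end{lem}

\begin{proof}
Put $\Theta_{ij}=(h_i^2+h_j^2+d_{ij}^2)/(2h_ih_j)$. The matrix with entries
\[
\Theta_{ij}^{-\ell}=\frac{(2h_ih_j)^\ell}{\Gamma(\ell)}\int_0^\infty t^{\ell-1}e^{-th_i^2}e^{-th_j^2}e^{-td_{ij}^2}\,\diff t
\]
is positive semidefinite, because the Gaussian kernel is. Its diagonal entries equal one. Let it be the Gram matrix of the $\Phi_i$. From $|h_i-h_j|\le d_{ij}$ we get
\[
\cosh\rho_{ij}-1=\frac{\omega_{ij}^2}{2(1+\omega_{ij})}\le\Theta_{ij}-1=\frac{(h_i-h_j)^2+d_{ij}^2}{2h_ih_j}\le\omega_{ij}^2 .
\]
The upper bound gives $|\Phi_i-\Phi_j|^2=2(1-\Theta_{ij}^{-\ell})\le2\ell\omega_{ij}^2$. The lower bound gives the decay, since $\log\cosh t\ge t/5$ for $t\ge1/2$.
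\end{proof}

\subsection{Risk of the optimal plan}

\begin{thm}
\label{thm: Main}
Let $\beta\in(0,1]$ and $p\in(2,\infty]$. Let $W$ solve \eqref{eq: Primal}, with $m$ and $\tau$ given by \eqref{eq: Dictionary} and \eqref{eq: Tuning}. The following hold with constants depending only on $(\beta,p)$.
\begin{enumerate}
\item[(i)] On every metric point cloud and for every $q\ge1$,
\[
c\,\delta^{-2\beta}\,\RC\le\Rall\le\Ravg\le R(WY)\le C\RC .
\]
\item[(ii)] If the points lie in a Hilbert space and $q\ge3\log N+4$, then $\Ravg\ge c\RC$ and $\Rall\ge c\,\delta^{-\beta}\RC$. In particular,
\[
R(WY)\le C\,\Ravg\qquad\text{and}\qquad R(WY)\le C\,\delta^{\beta}\,\Rall .
\]
\end{enumerate}
\end{thm}

\begin{proof}
\underline{\textit{Step~1: Upper bound.}}
Let $f\in\FC$. Jensen's inequality, the symmetry of $W$, and H\"older's inequality for the probability weights $W_{ij}/N$ give
\begin{equation}
\label{eq: Bias}
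\lVert f-Wf\rVert_N^2\le\frac1N\sum_{i,j}W_{ij}\,d_{ij}^{2\beta}g_i^2\le L^2\Big(\frac1N\sum_{i,j}W_{ij}d_{ij}^{2s}\Big)^{\beta/s}\le C\RC .
\end{equation}
Here we used $\beta/s+2/p=1$ and Lemma~\ref{lem: Potential}. By the same lemma, the variance term is $\sigma^2\lVert W\rVert_2^2/N\le C\RC$.

\medskip\noindent
\underline{\textit{Step~2: Lower bound in a metric space.}}
Lemmas~\ref{lem: Bumps} and~\ref{lem: Signs} give $\Rall\ge\theta_{4\kappa}^2\RC/63$. This proves (i).

\medskip\noindent
\underline{\textit{Step~3: Reduction to $q$ coordinates.}}
Take $\Phi$ from Lemma~\ref{lem: Kernel}, with $\ell$ to be chosen. Put $\theta=\theta_{\sqrt{2\ell}}$ and $F_i=\theta b_i\Phi_i$. Let $f_i=GF_i$, where $G$ is a $q\times N$ matrix with independent $\mathcal N(0,1/q)$ entries. By Lemma~\ref{lem: Multiplier}, $f\in\FC$ as soon as $|f_i-f_j|\le2|F_i-F_j|$ for all pairs. Since $\prob(\chi^2_q>4q)\le e^{-0.8q}$, the assumption on $q$ yields
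\begin{equation}
\label{eq: Good}
\prob(f\notin\FC)\le\tfrac12N^2e^{-0.8q}\le\tfrac1{24}.
\end{equation}
Any Gaussian vector $Z$, centred or not, satisfies $\expec|Z|^4\le3(\expec|Z|^2)^2$. The Paley--Zygmund inequality then gives
\begin{equation}
\label{eq: PZ}
\prob\big(|Z|^2\ge\tfrac12\expec|Z|^2\big)\ge\tfrac1{12}.
\end{equation}

\medskip\noindent
\underline{\textit{Step~4: Averaging weights.}}
Choose $\ell=5s+15$, so that $\theta$ depends only on $(\beta,p)$. We have
\[
\frac{\langle F_i,F_j\rangle}{|F_i|^2}\le e^{s\rho_{ij}}\langle\Phi_i,\Phi_j\rangle\le
\begin{cases} e^{s/2}&\text{if }j\in U_i,\\ e^{-3/2}<1/4&\text{otherwise.}\end{cases}
\]
Let $P$ be nonnegative with unit row sums, and put $\eta=e^{-s/2}/2$. If row $i$ puts mass at least $\eta$ on $U_i$, then \eqref{eq: Local} and the Cauchy--Schwarz inequality give $\sigma^2\sum_jP_{ij}^2\ge\eta^2b_i^2$. Otherwise $\langle F_i,(PF)_i\rangle\le\frac34|F_i|^2$, so that $|F_i-(PF)_i|\ge\theta b_i/4$. Summing over $i$,
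\[
\lVert F-PF\rVert_N^2+\frac{\sigma^2}{N}\lVert P\rVert_2^2\ge c\RC .
\]
By \eqref{eq: Good} and \eqref{eq: PZ}, some realisation $f$ belongs to $\FC$ and satisfies $\lVert f-Pf\rVert_N^2\ge\frac12\lVert F-PF\rVert_N^2$. Hence $R(PY)\ge c\RC$.

\medskip\noindent
\underline{\textit{Step~5: Arbitrary estimators.}}
Now choose $\ell=300\delta$, and let $K$ be the Gram matrix of the $F_i$. Fix $i$. For $j\notin U_i$, pick $a\in\AC$ with $\rho_{ja}\le1/8$. Then $j\in U_a$ and $1/4<\rho_{ia}\le\frac54\rho_{ij}$, so that $\langle\Phi_i,\Phi_j\rangle\le e^{-\kappa\rho_{ia}}$. By \eqref{eq: Local},
\[
\frac{(Kb)_i}{b_i}=\theta^2\sum_jb_j^2\langle\Phi_i,\Phi_j\rangle\le\theta^2e^s\sigma^2\big(1+e^{-\kappa/8}\big)\le2\sigma^2 .
\]
As $K$ is symmetric with nonnegative entries, Schur's test bounds its operator norm by $2\sigma^2$.

Use the law of $f$ as a prior. Its $q$ coordinates are independent Gaussian vectors with covariance $K/q$. Given $Y$, the signal is Gaussian with total variance
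\[
\tr\big[K(I+K/\sigma^2)^{-1}\big]\ge\tfrac13\tr K=\tfrac13\theta^2N\RC .
\]
Apply \eqref{eq: PZ} to $\hat f-f$, conditionally on $Y$. Together with \eqref{eq: Good}, it shows that, with probability at least $1/24$, both $f\in\FC$ and $\lVert\hat f-f\rVert_N^2\ge\theta^2\RC/6$. Thus $R(\hat f)\ge\theta^2\RC/144\ge c\,\delta^{-\beta}\RC$.
\end{proof}

\begin{rmk}[Tuning and noise]
Step~1 only needs independent centred errors with $\expec|\xi_i|^2\le\sigma^2$. By the monotonicity in Lemma~\ref{lem: Scale}, replacing $\tau$ by $\tau'$ multiplies the upper bound by at most $\max(\tau/\tau',\tau'/\tau)$. For $p=\infty$, any fixed $\tau'$ therefore gives the conclusions of Theorem~\ref{thm: Main}, with an additional factor which depends neither on $N$ nor on the point cloud.
\end{rmk}

\subsection{Eigenvectors of the graph Laplacian}

On an arbitrary point cloud, there is no Laplace--Beltrami operator with which to compare $I-W$. One can still ask whether its first eigenvectors represent regular signals nearly as well as any other family of vectors. Let $\dist$ denote the distance for $\lVert\cdot\rVert_N$.

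\begin{thm}
\label{thm: Eigen}
Let $q=1$, $\beta\in(0,1]$ and $p\in(2,\infty]$, and let $m$ be given by \eqref{eq: Dictionary}. On any metric point cloud, fix $k\in[1,N_0]$ and choose $\tau$ with $k(\tau)=k$. Let $V$ be the span of the eigenvectors of $I-W$ with eigenvalue below $1/2$. Then $\dim V\le Ck$ and, for every subspace $V'\subset\reals^N$ with $\dim V'\le ck$,
\[
\sup_{f\in\FC}\dist(f,V)\le C\delta^\beta\,\sup_{f\in\FC}\dist(f,V').
\]
\end{thm}

\begin{proof}
Such a $\tau$ exists by Lemma~\ref{lem: Scale}. Define $\sigma$ so that \eqref{eq: Tuning} holds; then $N\RC=\sigma^2k$. We have $\dim V\le4\lVert W\rVert_2^2\le Ck$. By \eqref{eq: Bias}, $\dist(f,V)^2\le4\lVert f-Wf\rVert_N^2\le C\RC$ for $f\in\FC$.

Let $f=\sum_a\pm\psi_a$ with independent uniform signs and $\psi_a$ as in Lemma~\ref{lem: Bumps}. Let $\Pi$ be the orthogonal projection onto $V'$. Since the $\psi_a$ are orthogonal, $\expec|\Pi f|^2\le\dim V'\,\max_a|\psi_a|^2$. Hence
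\[
N\,\expec\dist(f,V')^2\ge\theta_{4\kappa}^2\,\sigma^2\big(k/9-e^s\dim V'\big).
\]
If $\dim V'\le e^{-s}k/18$, the right-hand side is at least $c\,\delta^{-2\beta}N\RC$.
\end{proof}

\section{Pointwise optimality in the quadratic case}
\label{sec: Pointwise}

In this section $m=2$ and the points lie in a Hilbert space. We fix $\beta\in(0,1]$ and use the metric
\[
d_{ij}=\lVert x_i-x_j\rVert^\beta
\]
in \eqref{eq: Primal} and \eqref{eq: Scale}. For $\beta=1$, this is exactly the plan of \citet{MZ}. By \citet{Schoenberg}, there are Euclidean vectors $y_j$ with $|y_j-y_l|=d_{jl}$. Fix $i$, translate so that $y_i=0$, and write $S_i=\{j:W_{ij}>0\}$.

\begin{lem}
\label{lem: Row}
It holds that
\begin{equation}
\label{eq: Row}
0<\tau\sum_jW_{ij}^2\le2u_i\le3h_i^2 .
\end{equation}
Moreover, every $w\ge0$ supported in $S_i$ satisfies
\begin{equation}
\label{eq: Test}
\Big|\sum_jw_jy_j\Big|^2\le\tau\sum_jw_j^2+2u_i\Big(\sum_jw_j\Big)^2 .
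\end{equation}
In particular, $|\sum_jw_jy_j|^2\le4u_i$ whenever $0\le w_j\le W_{ij}$ for all $j$.
\end{lem}

\begin{proof}
Expanding the squares gives $A_{jl}=\langle y_j,y_l\rangle+A_{ij}+A_{il}-2u_i$. We have $A\le\tau W$ entrywise, and $W$ has operator norm one. For $w\ge0$, it follows that
\[
\Big|\sum_jw_jy_j\Big|^2+2\Big(\sum_jw_j\Big)\sum_jw_jA_{ij}-2u_i\Big(\sum_jw_j\Big)^2=w^\top Aw\le\tau\sum_jw_j^2 .
\]
If $w$ is supported in $S_i$, the second term is nonnegative, which proves \eqref{eq: Test}. For $w_j=W_{ij}$, that term equals $2\tau\sum_jW_{ij}^2$, which proves the lower bound on $u_i$. All potentials are thus positive. Restricting the constraint on row $i$ to $\{j:d_{ij}\le h_i\}$ now gives $\tau\ge\tau h_i^{-2}(u_i-h_i^2/2)$, which is the upper bound. The last claim follows from \eqref{eq: Row} and \eqref{eq: Test}.
\end{proof}

Positivity of $u$ means that the support of the plan contains the diagonal. For smooth densities and small regularisation, \citet{GN} prove more generally that the support contains the graph of the Brenier map.

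\begin{thm}
\label{thm: Pointwise}
In the setting of this section, let $\tau=\sigma^2/L^2$ and $\FC=\{f:|f_j-f_l|\le L\lVert x_j-x_l\rVert^\beta\text{ for all }j,l\}$. Put $M=(1-\beta)^{-4}$ if $\beta<1$. If $\beta=1$ and the points lie in an affine subspace of dimension $D\ge1$, put $M=D$. Then, with an absolute constant $C$, for every $i$ and every $q\ge1$,
\[
\frac{L^2h_i^2}{7}\le\inf_{\hat f}\sup_{f\in\FC}\expec|\hat f_i-f_i|^2\le\sup_{f\in\FC}\expec|(WY)_i-f_i|^2\le CML^2h_i^2 ,
\]
and $h_i^2/(CM)\le u_i\le\frac32h_i^2$.
\end{thm}

\begin{proof}
For the first inequality, apply Lemma~\ref{lem: Signs} to the single function $\psi(j)=L[h_i-d_{ij}]_+$. By \eqref{eq: Count}, it satisfies $\sum_j\psi(j)^2\le\sigma^2$. By \eqref{eq: Row}, the variance of $(WY)_i$ is at most $3L^2h_i^2$. Its bias is at most $LB$, where $B:=\sum_jW_{ij}d_{ij}$. It remains to bound $B$ from above and $u_i$ from below.

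\medskip\noindent
\underline{\textit{Step~1: The bias for $\beta=1$.}}
Take $y_j=x_j-x_i\in\reals^D$. For $z\in\reals^D$, apply Lemma~\ref{lem: Row} to the restriction of row $i$ to $\{j:\langle y_j,z\rangle>0\}$. This gives
\[
\sum_jW_{ij}[\langle y_j,z\rangle]_+\le2\sqrt{u_i}\,|z| .
\]
Averaging over a standard Gaussian $z$ yields $B^2\le8\pi Du_i\le12\pi Dh_i^2$.

\medskip\noindent
\underline{\textit{Step~2: Distant neighbours are few when $\beta<1$.}}
Put $r_j=\lVert x_j-x_i\rVert$ and $\gamma=2-2^\beta\in[1-\beta,1]$. For $v>0$, the matrix
\[
e^{-v\lVert x_j-x_l\rVert^2}-e^{-v(r_j^2+r_l^2)}=e^{-vr_j^2}e^{-vr_l^2}\big(e^{2v\langle x_j-x_i,x_l-x_i\rangle}-1\big)
\]
is positive semidefinite. Integrating against $v^{-1-\beta}\diff v$ shows that the same holds for $(r_j^2+r_l^2)^\beta-d_{jl}^2$. The function $a^\beta+b^\beta-(a+b)^\beta$ is nondecreasing in each of $a,b\ge0$. For $w\ge0$ supported in $\{j:d_{ij}\ge t\}$, we thus obtain
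\begin{equation}
\label{eq: Strict}
\Big|\sum_jw_jy_j\Big|^2\ge\frac12\sum_{j,l}w_jw_l\big(r_j^{2\beta}+r_l^{2\beta}-(r_j^2+r_l^2)^\beta\big)\ge\frac{\gamma t^2}{2}\Big(\sum_jw_j\Big)^2 .
\end{equation}
Take for $w$ the indicator of $\{j\in S_i:d_{ij}\ge t\}$. Comparing with \eqref{eq: Test} and using $2u_i\le3h_i^2$ gives
\begin{equation}
\label{eq: Few}
\#\{j\in S_i:d_{ij}\ge t\}\le\frac{4\tau}{\gamma t^2}\qquad\text{for }t\ge t_0:=h_i\sqrt{12/\gamma}.
\end{equation}

\medskip\noindent
\underline{\textit{Step~3: The bias for $\beta<1$.}}
Let $d_{ij}\ge h_i$. Column $j$ of $W$ sums to one and $n_i(h_i)\ge\tau/h_i^2$. Hence some $l$ with $d_{il}\le h_i$ satisfies $A_{lj}\le h_i^2$. We have $\lVert x_l-x_j\rVert\le r_j+h_i^{1/\beta}$, and $(1+a)^{2\beta}\le1+3a$ for $a\in[0,1]$. Therefore
\[
A_{ij}=A_{lj}+u_i-u_l+\tfrac12(d_{lj}^2-d_{ij}^2)\le\tfrac52h_i^2+\tfrac32d_{ij}^2\,(h_i/d_{ij})^{1/\beta}.
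\]
Let $t=2^nt_0$ with $n\ge0$. By \eqref{eq: Few}, the indices with $t<d_{ij}\le2t$ contribute to $B$ at most
\[
\frac{8h_i}{\gamma}\Big(\frac52\,\frac{h_i}{t}+6\Big(\frac{h_i}{t}\Big)^{1/\beta-1}\Big)\le\frac{68h_i}{\gamma}\,2^{-n(1-\beta)} .
\]
The indices with $d_{ij}\le t_0$ contribute at most $t_0$. Summing, $B\le Ch_i/(1-\beta)^2$.

\medskip\noindent
\underline{\textit{Step~4: Lower bound on the potential.}}
Put $t^2=32\pi Du_i$ if $\beta=1$, and $t^2=32u_i/\gamma$ if $\beta<1$. Row $i$ puts mass at most $1/2$ on $\{j:d_{ij}>t\}$. This follows from Step~1 and Markov's inequality in the first case, and from \eqref{eq: Strict} and Lemma~\ref{lem: Row} in the second. By \eqref{eq: Row} and the Cauchy--Schwarz inequality, $\tau/(4n_i(t))\le2u_i$. Since $t^2\ge8u_i$, we get $t^2n_i(t)\ge\tau$, that is, $h_i\le t$.
\end{proof}

\begin{rmk}[The factor $D$ is attained]
Let $\beta=1$ and $N=2(D+1)$. Put $D+1$ points at the origin and the others at the vertices of a centred regular simplex of squared radius $D\tau/N$. The matrix $W_{jl}=1/N+\langle x_j,x_l\rangle/\tau$ is bistochastic and of the form \eqref{eq: Plan}, so it is the plan. For $f(x)=L\lVert x\rVert$ and $\tau=\sigma^2/L^2$, its squared bias at the origin is $D\sigma^2/(8(D+1))$. Averaging the observations at the origin has risk $\sigma^2/(D+1)$. The ratio is thus at least $D/8$.
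\end{rmk}

\section{Random samples from an arbitrary distribution}
\label{sec: Random}

As in \citet{MZ}, we now add a distinguished point $X_0$ to a sample of size $N$. The nearest neighbour rule can be inconsistent in infinite dimension \citep{CG}, while certain prototype rules are universally consistent in separable metric spaces \citep{HKSW,GW}. The plan is universally consistent too, with a parameter that does not depend on $N$. The proof follows \citet{Stone}. His domination condition holds here with constant one, because the columns of $W$ sum to one.

\begin{thm}
\label{thm: Universal}
Let $(X_j,Y_j)_{j\ge0}$ be i.i.d., with $X_0$ in a separable metric space, $Y_0\in\reals^q$ and $\expec|Y_0|^2<\infty$. Fix $m>1$ and $\tau>0$, and let $W$ solve \eqref{eq: Primal} for $X_0,\ldots,X_N$. Then
\[
\sum_{j=1}^NW_{0j}Y_j\xrightarrow{L^2}\expec[Y_0\mid X_0]\qquad\text{as }N\to\infty .
\]
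\end{thm}

\begin{proof}
By uniqueness, $W$ is a continuous and permutation-equivariant function of the distances. For square-integrable $Z_j=z(X_j,Y_j)$, exchangeability gives
\[
\expec\Big|\sum_{j\ge1}W_{0j}Z_j\Big|^2\le\frac1{N+1}\expec\sum_{i,j\ge0}W_{ij}|Z_j|^2=\expec|Z_0|^2 .
\]
The error is therefore a linear function of the response, of norm at most $2$ in $L^2$. By density, it suffices to treat responses $f(X_j)+\xi_j$, where $f$ is bounded and Lipschitz, and $\xi_j$ is bounded with $\expec[\xi_j\mid X_j]=0$. The error then equals
\[
\sum_{j\ge0}W_{0j}\big(f(X_j)-f(X_0)\big)-W_{00}f(X_0)+\sum_{j\ge1}W_{0j}\xi_j .
\]
The last two terms have second moments bounded by a constant times $\expec\sum_jW_{0j}^2$. By Lemma~\ref{lem: Potential} and exchangeability, this expectation is at most $C\,\expec H/\tau$. For each $\eta>0$, there is $C_\eta$ such that $|f(X_j)-f(X_0)|^2\le\eta+C_\eta d_{0j}^{2s}$. The first term thus has second moment at most $\eta+CC_\eta\expec H$.

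Finally, $\expec H=\expec h_0^{2s}$ and $h_0^{2s}\le\tau$. By separability, almost surely every ball around $X_0$ has positive probability, so $h_0\to0$ almost surely. Dominated convergence gives $\expec H\to0$.
\end{proof}

\section{Two explicit point clouds}
\label{sec: Examples}

We return to the setting of Section~\ref{sec: Minimax}, with $\beta\in(0,1]$ and $p\in(2,\infty]$ fixed.

\subsection{The discrete cube}

The Epanechnikov kernel is optimal only among nonnegative kernels \citep[Section~1.2.4]{Tsybakov}. The next example shows that the factor $\delta^\beta$ in Theorem~\ref{thm: Main} is the worst-case price of restricting to averaging weights.

\begin{thm}
\label{thm: Cube}
Let the point cloud be $\{0,1\}^D\subset\reals^D$, with $L=1$, $\sigma^2=e^{D/8}$ and $q\ge3\log N+4$. Then $\Rall\le2$, whereas $\Ravg\ge cD^\beta\ge c\,\delta^\beta$.
\end{thm}

\begin{proof}
Edges of the cube have length one. By \eqref{eq: Class}, the mean of $|f_i-f_j|^2$ over the edges is at most one for $f\in\FC$. In terms of the Walsh coefficients, this reads $\sum_S|S|\,|\tilde f(S)|^2\le D/4$. Project $Y$ onto the Walsh functions of degree at most $D/4$. The squared bias is at most one. By Hoeffding's inequality, there are at most $Ne^{-D/8}$ such functions, so the variance is at most one as well.

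By symmetry, all the $h_i$ equal some $h$. Equations \eqref{eq: Scale} and \eqref{eq: Tuning} give $\RC=h^{2\beta}$ and $n_i(h)h^{2\beta}\ge e^{D/8}$. If $h^2\le D/100$, then $n_i(h)\le(100e)^{D/100}\le e^{0.06D}$ and $h^{2\beta}\le e^{0.01D}$, a contradiction. We conclude with Theorem~\ref{thm: Main}(ii) and $\delta\le D$.
\end{proof}

\subsection{Two blocks on the line}

For $m'\ge1$, let $\varphi(w)=w^{m'}/(m'(m'-1))$ if $m'>1$ and $\varphi(w)=w\log w$ if $m'=1$, so that $\varphi''(w)=w^{m'-2}$. Let $W^{m',\eps}$ minimise $\sum_{i,j}\big(\frac12d_{ij}^2W_{ij}+\eps\varphi(W_{ij})\big)$ over the bistochastic matrices.

\begin{thm}
\label{thm: Unique}
Let $q=1$ and let $m'\ge1$ differ from the exponent $m$ in \eqref{eq: Dictionary}. There are $\alpha>0$ and point clouds in $\reals$, with repetitions and of arbitrarily large size $N$, such that, for $\sigma=1$ and $L=N^{-1/p}$,
\[
\inf_{\eps>0}R(W^{m',\eps}Y)\ge N^\alpha\,\Ravg .
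\]
\end{thm}

\begin{proof}
With this $L$, the constraint on $g$ is that its unnormalised $\ell^p$ norm is at most one. Let $K$ be a large integer. The first block consists of $K$ equispaced sites with spacing $\ell_1$, each repeated $\nu_1$ times. The second consists of two sites at distance $\ell_2$, each repeated $\nu_2$ times. We take
\[
\ell_1=K^{-1}(K\nu_1)^{-\frac{m-1}{2}},\qquad \ell_2=(K/\nu_2)^{\frac{m-1}{2}} .
\]
One of $\nu_1,\nu_2$ equals $1$ and the other equals $\lceil K^{(2m+1)/|m'-m|}\rceil$, in such a way that
\begin{equation}
\label{eq: Mult}
(\nu_1/\nu_2)^{m'-m}\ge K^{2m+1}.
\end{equation}
The distance $\Delta\ge\ell_2$ between the blocks is so large that $\Delta^{2\beta}(K\nu_1)^{-2/p}\ge K$.

Consider the estimator which averages over the whole first block, and separately over each site of the second. Its total variance is $3$. Its total squared bias is at most $(K\ell_1)^{2\beta}(K\nu_1)^{1-2/p}=1$. Thus $N\Ravg\le4$.

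Write $W=W^{m',\eps}$. By uniqueness, $W$ is symmetric and $W_{ij}$ depends only on the sites of $i$ and $j$. Suppose that
\begin{equation}
\label{eq: Suppose}
N\,R(WY)<K^{\beta/s}/64\le K/64 .
\end{equation}
We will use the perturbation which adds the same amount to $W_{ij}$ and $W_{ji}$ and subtracts it from $W_{ii}$ and $W_{jj}$. It shows that
\begin{equation}
\label{eq: Exchange}
d_{ij}^2-\eps\big(\varphi'(W_{ii})+\varphi'(W_{jj})-2\varphi'(W_{ij})\big)
\end{equation}
is nonnegative if $W_{ii},W_{jj}>0$, and nonpositive if $W_{ij}>0$. For $m'=1$, all entries are positive.

\medskip\noindent
\underline{\textit{Step~1: The second block forces $\eps$ to be small.}}
The indicator of either site, multiplied by $\frac12\ell_2^\beta\nu_2^{-1/p}$, belongs to $\FC$. If the rows of that site put mass at most $3/4$ on it, the total squared bias is at least $\ell_2^{2\beta}\nu_2^{1-2/p}/64=K^{\beta/s}/64$, contrary to \eqref{eq: Suppose}. For $i$ and $j$ at the two sites, we thus have $W_{ii},W_{jj}>3/(4\nu_2)$ and $W_{ij}<1/(4\nu_2)$. By \eqref{eq: Exchange},
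\[
\ell_2^2\ge c_{m'}\,\eps\,\nu_2^{1-m'},
\]
where $c_{m'}>0$ depends only on $m'$.

\medskip\noindent
\underline{\textit{Step~2: The first block forces $\eps$ to be large.}}
The indicator of the first block, multiplied by $\frac12\Delta^\beta(K\nu_1)^{-1/p}$, belongs to $\FC$. By \eqref{eq: Suppose} and the choice of $\Delta$, each row of the first block puts mass less than $1/4$ on the second. A site whose rows put mass $\mu$ on it contributes at least $\mu^2$ to $\lVert W\rVert_2^2<K/64$. Some site of the first block therefore has $\mu<1/8$. It follows that $W_{ij}\ge1/(2K\nu_1)$ for some $i,j$ at different sites of the first block. Since $W_{ii},W_{jj}\le1/\nu_1$, \eqref{eq: Exchange} gives
\[
\ell_1^2\le2\eps\,\nu_1^{1-m'}\log(2K).
\]

Together, the two steps yield $(\nu_1/\nu_2)^{m'-m}\le2c_{m'}^{-1}K^{2m}\log(2K)$. For large $K$, this contradicts \eqref{eq: Mult}. Hence \eqref{eq: Suppose} fails for every $\eps$, and $R(WY)\ge K^{\beta/s}\Ravg/256$. As $N$ is at most a fixed power of $K$, the proof is complete.
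\end{proof}

\begin{rmk}[Nearest neighbours]
Take the same point cloud with $\nu_1=\nu_2=1$, so that $N=K+2$. Average over the $n$ nearest points, including the point itself. If $n=1$, the total variance is $N$. If $n\ge2$, the computation in Step~1 gives a total squared bias of at least $K^{\beta/s}/64$. For Lipschitz signals, the best choice of $n$ thus loses a factor of order $N$ here, while by Theorem~\ref{thm: Main} the quadratic plan loses at most a constant on every point cloud of the line.
\end{rmk}

\begin{thebibliography}{99}
\small

\bibitem[Anava and Levy(2016)]{AL}
O.~Anava and K.~Levy (2016). $k^*$-nearest neighbors: from global to local. \emph{Advances in Neural Information Processing Systems} 29.

\bibitem[B\u{a}doiu et~al.(2005)]{BCIS}
M.~B\u{a}doiu, A.~Czumaj, P.~Indyk and C.~Sohler (2005). Facility location in sublinear time. \emph{Proceedings of ICALP}.

\bibitem[Cardoso-Perell\'o et~al.(2026)]{CGN}
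C.~Cardoso-Perell\'o, A.~Gonz\'alez-Sanz and M.~Nutz (2026). Sharp asymptotics for regularized optimal transport. arXiv:2607.18191.

\bibitem[C\'erou and Guyader(2006)]{CG}
F.~C\'erou and A.~Guyader (2006). Nearest neighbor classification in infinite dimension. \emph{ESAIM: Probability and Statistics} 10.

\bibitem[Cheng and Landa(2022)]{CL}
X.~Cheng and B.~Landa (2022). Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. arXiv:2206.11386.

\bibitem[Donoho(1994)]{Donoho}
D.~Donoho (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.

\bibitem[Ga\"iffas(2007)]{Gaiffas}
S.~Ga\"iffas (2007). On pointwise adaptive curve estimation based on inhomogeneous data. \emph{ESAIM: Probability and Statistics} 11.

\bibitem[Garriz-Molina et~al.(2024)]{GGM}
A.~Garriz-Molina, A.~Gonz\'alez-Sanz and G.~Mordant (2024). Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation. arXiv:2407.21528.

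\bibitem[Gonz\'alez-Sanz et~al.(2026)]{GGK}
A.~Gonz\'alez-Sanz, R.~Gvalani and L.~Koch (2026). Sharp local sparsity of regularized optimal transport. arXiv:2604.00843.

\bibitem[Gonz\'alez-Sanz and Nutz(2026)]{GN}
A.~Gonz\'alez-Sanz and M.~Nutz (2026). Geometry and convergence of quadratically regularized optimal transport II. arXiv:2610.02077.

\bibitem[Green et~al.(2021)]{GBT}
A.~Green, S.~Balakrishnan and R.~Tibshirani (2021). Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.

\bibitem[Gy\"orfi and Weiss(2021)]{GW}
L.~Gy\"orfi and R.~Weiss (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. \emph{Journal of Machine Learning Research} 22.

\bibitem[Haj{\l}asz(1996)]{Hajlasz}
P.~Haj{\l}asz (1996). Sobolev spaces on an arbitrary metric space. \emph{Potential Analysis} 5.

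\bibitem[Hanneke et~al.(2021)]{HKSW}
S.~Hanneke, A.~Kontorovich, S.~Sabato and R.~Weiss (2021). Universal Bayes consistency in metric spaces. \emph{Annals of Statistics} 49.

\bibitem[Juditsky and Nemirovski(2018)]{JN}
A.~Juditsky and A.~Nemirovski (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\lVert\cdot\rVert_2^2$-loss. \emph{Annals of Statistics} 46.

\bibitem[Kpotufe(2011)]{Kpotufe}
S.~Kpotufe (2011). $k$-NN regression adapts to local intrinsic dimension. \emph{Advances in Neural Information Processing Systems} 24.

\bibitem[Lee and Naor(2005)]{LN}
J.~Lee and A.~Naor (2005). Extending Lipschitz functions via random metric partitions. \emph{Inventiones Mathematicae} 160.

\bibitem[Matsumoto et~al.(2022)]{Mat}
T.~Matsumoto, S.~Zhang and G.~Schiebinger (2022). Beyond kNN: adaptive, sparse neighborhood graphs via optimal transport. Preprint.

\bibitem[Mettu and Plaxton(2003)]{MP}
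R.~Mettu and C.~G. Plaxton (2003). The online median problem. \emph{SIAM Journal on Computing} 32.

\bibitem[Miller et~al.(2013)]{MPX}
G.~Miller, R.~Peng and S.~C. Xu (2013). Parallel graph decompositions using random shifts. \emph{Proceedings of SPAA}.

\bibitem[Mordant and Zhang(2022)]{MZ}
G.~Mordant and S.~Zhang (2022). Quadratically regularized optimal transport: nearly optimal potentials and convergence of discrete Laplace operators. arXiv:2212.00103.

\bibitem[Neykov(2023)]{Neykov}
M.~Neykov (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Transactions on Information Theory} 69.

\bibitem[Sacks and Ylvisaker(1978)]{SY}
J.~Sacks and D.~Ylvisaker (1978). Linear estimation for approximately linear models. \emph{Annals of Statistics} 6.

\bibitem[Schmidt-Hieber and Zamolodtchikov(2024)]{SZ}
J.~Schmidt-Hieber and P.~Zamolodtchikov (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. \emph{Bernoulli} 30.

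\bibitem[Schoenberg(1938)]{Schoenberg}
I.~J. Schoenberg (1938). Metric spaces and positive definite functions. \emph{Transactions of the American Mathematical Society} 44.

\bibitem[Stone(1977)]{Stone}
C.~Stone (1977). Consistent nonparametric regression. \emph{Annals of Statistics} 5.

\bibitem[Tsybakov(2009)]{Tsybakov}
A.~Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Zhang et~al.(2023)]{Zhang}
S.~Zhang, G.~Mordant, T.~Matsumoto and G.~Schiebinger (2023). Manifold learning with sparse regularised optimal transport. arXiv:2307.09816.

\end{thebibliography}

\end{document}
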